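# The Maximum Gap of Skiving and Cutting Stock Instances with Three Item Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gap of a one-dimensional skiving stock instance measures how far the continuous relaxation of the pattern model overestimates the number of products. Martinovic and Scheithauer proved that it is smaller than $m-1$ for $m\ge 2$ item lengths, and they gave an instance with $m=3$ and gap $43/42$. We determine how far these results can be improved for $m=3$: the maximum gap of a skiving stock instance with three item lengths is exactly $161/156$. No divisibility is assumed. The same proof shows that the maximum gap of a cutting stock instance with three item lengths is exactly $137/132$, so that an instance known since 1992 is a worst case. For each of the two problems, all extremal instances have the same residual instance, up to the numbering of the items. The main tool is a determinant bound for lattice octahedra, which we derive from Howe's theorem on empty lattice polytopes.

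**Key words:** Skiving Stock Problem, Cutting Stock Problem, Gap, Continuous Relaxation, Integer Rounding, Empty Lattice Polytopes

## 1 Introduction and Preliminaries

An instance $E=(m,l,L,b)$ of the one-dimensional *skiving stock problem* consists of $m$ item lengths $l=(l_1,\dots,l_m)^\top$, their availabilities $b=(b_1,\dots,b_m)^\top$ and a threshold $L$. The items are to be joined into as many products of length at least $L$ as possible. In the *cutting stock problem*, the same data describe a demand that has to be cut from as few rolls of length $L$ as possible. All data are positive integers, and $l_i\le L$. We impose no order on the lengths.

We treat both problems at once by putting $\varepsilon=1$ for skiving and $\varepsilon=-1$ for cutting. A *pattern* is a vector $a\in\mathbb Z_+^m$ with

$$\varepsilon\,(l^\top a-L)\ge 0. \tag{1}$$

Let $a^j=(a_{1j},\dots,a_{mj})^\top$, $j\in J$, be the componentwise minimal patterns if $\varepsilon=1$, and all patterns if $\varepsilon=-1$. The standard models [Zak03, GG61] are

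$$z^*(E)=\max\Big\{\sum_{j\in J}x_j\ \Big|\ \sum_{j\in J}x_ja^j\le b,\ x\in\mathbb Z_+^J\Big\}\qquad(\varepsilon=1),$$

$$z^*(E)=\min\Big\{\sum_{j\in J}x_j\ \Big|\ \sum_{j\in J}x_ja^j\ge b,\ x\in\mathbb Z_+^J\Big\}\qquad(\varepsilon=-1).$$

Allowing real $x\ge0$ gives the continuous relaxation, with optimal value $z_c^*(E)$. The *gap* of $E$ is $\Delta(E):=\varepsilon\,(z_c^*(E)-z^*(E))$. An instance belongs to the *divisible case* if every $l_i$ divides $L$.

For skiving, Zak [Zak03] proved $\Delta(E)<1$ for $m=2$. Martinovic and Scheithauer [MS15, Theorem 1] extended this to $\Delta(E)<m-1$ for all $m\geq 2$. For three item lengths, their results place the largest gap between $43/42$ and $2$ [MS15, Corollary 2 and Remark 3]. By adding further short lengths to their example, they obtained divisible instances with gaps arbitrarily close to $22/21$. Later work improved the general upper bound by means of residual instances [MS19] and collected evidence that $22/21$ is the supremum in the divisible case [MS18]. The best upper bound for the divisible case that we know of is $4/3$, for both problems [Mar22].

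For cutting, the first gap greater than one is due to Fieldhouse [Fie90]. Scheithauer and Terno [ST92] found an instance with three lengths and gap $137/132$. Upper bounds and further constructions can be found in [RST02]. If $m$ is unrestricted, the gap is now known to be unbounded, both for cutting [OAI26] and for skiving [Rip26]. To our knowledge, the maximum gap has not been determined for any fixed $m\ge3$, for either problem.

In this paper, we settle the case $m=3$. The maximum gap is $161/156$ for skiving and $137/132$ for cutting (Theorem 10). The upper bounds hold for arbitrary lengths and quantities, and their proof needs no computer.

Section 2 presents the two extremal instances. In Section 3, we associate a lattice octahedron with every instance that has three lengths and a gap greater than one. Section 4 bounds the volume of such octahedra, and Section 5 turns this estimate into the exact constants. Section 6 lists some open questions.

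## 2 Two instances with large gaps

We put

$$\gamma_\varepsilon:=\frac{5}{12\,(12+\varepsilon)},\qquad\text{that is,}\qquad \gamma_1=\frac5{156},\quad\gamma_{-1}=\frac5{132},$$

and consider the skiving instance $E_1$ and the cutting instance $E_{-1}$ given by

$$E_1=\big(3,(52,39,12),156,(2,3,8)\big),\qquad E_{-1}=\big(3,(44,33,12),132,(2,3,6)\big).$$

The second one is the instance of [ST92], and the first is its natural skiving counterpart. We claim no priority for it. Our contribution is the proof that neither can be surpassed with three lengths.

**Proposition 1.** *For $\varepsilon\in\{1,-1\}$, we have $\Delta(E_\varepsilon)=1+\gamma_\varepsilon$.*

*Proof.* The patterns $(3,0,0)^\top$, $(0,4,0)^\top$ and $(0,0,12+\varepsilon)^\top$ have length exactly $L$. Hence, as in [MS15, Lemma 4], $z_c^*(E_\varepsilon)=l^\top b/L=2+\varepsilon\gamma_\varepsilon$.

Define $u(a):=4a_1+3a_2+a_3$. Then

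$$\varepsilon\,(l^\top a-L)=(12+\varepsilon)\cdot\varepsilon\,(u(a)-12)-a_3 .$$

The equation $4a_1+3a_2=12$ has no solution in integers with $0\le a_1\le2$ and $0\le a_2\le3$. So every pattern $a\le b$ satisfies $\varepsilon(u(a)-12)\ge1$. Since $\varepsilon(u(b)-24)=1$, the vector $b$ is not the sum of two patterns. This gives $z^*(E_1)=1$ and $z^*(E_{-1})=3$, and the assertion follows. ∎

## 3 A reduction to three fractional patterns

Our first step is the usual passage to a residual instance, cf. [MS19]. In addition, we record one consequence of the optimality of the relaxed solution.

**Definition 1.** Let $m=3$. A *core* consists of linearly independent patterns $a^1,a^2,a^3$ and numbers $x_1,x_2,x_3\in(0,1)$ with the following properties:

- (C1) The vector $r:=x_1a^1+x_2a^2+x_3a^3$ is integral and is not the sum of two patterns.
- (C2) The number $\gamma:=\varepsilon\,(x_1+x_2+x_3-2)$ is positive.
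- (C3) The vector $\hat r:=a^1+a^2+a^3-r$ is not a pattern.

For a core, we always write $\xi_j:=1-x_j$. Thus

$$\hat r=\xi_1a^1+\xi_2a^2+\xi_3a^3\in\mathbb Z_+^3,\qquad \xi_1+\xi_2+\xi_3=1-\varepsilon\gamma. \tag{2}$$

**Lemma 2.** *Let $E$ be an instance with $m\le3$ and $\Delta(E)>1$, and let $\bar x$ be an optimal basic solution of its continuous relaxation. Then $m=3$, and $\bar x$ uses exactly three patterns. Together with the fractional parts of their frequencies, they form a core with $\Delta(E)\le1+\gamma$.*

*Proof.* Let $F$ be the set of indices with $\bar x_j\notin\mathbb Z$, so that $1\le|F|\le m$. For $j\in F$, let $x_j$ be the fractional part of $\bar x_j$. Put $f:=\sum_{j\in F}x_j$ and $r:=b-\sum_{j}\lfloor\bar x_j\rfloor a^j$.

i) **Case 1:** $\varepsilon=1$. Rounding down gives $\Delta(E)\le f$, so $f>1$. Since $r\ge\sum_{j\in F}x_ja^j$, the vector $r$ is a pattern, and hence $\Delta(E)\le f-1$. This forces $f>2$ and $|F|=3$.

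ii) **Case 2:** $\varepsilon=-1$. The positive part of $r$ is at most $\sum_{j\in F}x_ja^j$. If $f\le1$, it is a pattern and $\Delta(E)\le1-f$, which is excluded. So $f>1$. Rounding up gives $\Delta(E)\le|F|-f$, which forces $|F|=3$ and $f<2$.

In both cases, $m=3$, the number $\gamma=\varepsilon(f-2)$ lies in $(0,1)$, and $\Delta(E)\le1+\gamma$. The three patterns indexed by $F$ form the basis. Hence they are linearly independent, all slack variables vanish, and $r=\sum_{j\in F}x_ja^j$. If $r$ were the sum of two patterns, we would obtain $\Delta(E)\le\gamma<1$. This proves (C1) and (C2).

Suppose that $\hat r$ is a pattern. For small $\delta>0$, lower the three frequencies by $\delta\xi_j$ and use $\hat r$ with frequency $\delta$. (For skiving, use a minimal pattern below $\hat r$.) By (2), the new solution is feasible, and the objective value changes by $\delta\varepsilon\gamma$. This is an improvement for either sign, contrary to the optimality of $\bar x$. ∎

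**Lemma 3.** *Every core has the following properties:*

i) *No integer vector has the form $a=\sum_j\alpha_ja^j$ with $0\le\alpha_j\le x_j$ for all $j$ and $0\le\varepsilon(\alpha_1+\alpha_2+\alpha_3-1)\le\gamma$.*

ii) *We have $x_i+x_j>1$, that is, $\xi_i<x_j$, for all $i\ne j$. In particular, $\gamma<1/2$ if $\varepsilon=-1$.*

iii) *The polytope $\operatorname{conv}\{a^j,\ r-a^j\mid j=1,2,3\}$ contains no integer vector $a$ with $0\le a\le r$.*

iv) *The patterns can be numbered such that $a_{jj}>r_j$ for all $j$, and $a_{ij}\le r_i$ for all $i\neq j$.*

*Proof.* Throughout, let $\{i,j,h\}=\{1,2,3\}$.

i) A combination $\sum_j\beta_ja^j$ with $\beta\ge0$ and $\varepsilon(\sum_j\beta_j-1)\ge0$ satisfies (1). This applies to both $a$ and $r-a$, contrary to (C1).

ii) For $\varepsilon=1$, we have $x_i+x_j=2+\gamma-x_h>1$. Let $\varepsilon=-1$ and suppose that $x_i+x_j\le1$. The positive part $v$ of $r-a^h$ satisfies $v\le x_ia^i+x_ja^j$, so it is a pattern. Since $0\le r-v\le a^h$, the vector $r-v$ is a pattern as well, contrary to (C1). Adding the three inequalities gives $x_1+x_2+x_3>3/2$.

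iii) We have $r-a^h=a^i+a^j-\hat r$. By (C3) and (2), the vector $\hat r$ violates (1). Hence

$$\varepsilon\big(l^\top(r-a^h)-L\big)=\varepsilon(l^\top a^i-L)+\varepsilon(l^\top a^j-L)-\varepsilon(l^\top\hat r-L)>0 .$$

So (1) holds on the whole polytope. The polytope is invariant under $a\mapsto r-a$. An integer vector $a$ in it with $0\le a\le r$ would therefore split $r$ into two patterns.

iv) By iii), each of the three patterns exceeds $r$ in some coordinate. If $a^i$ and $a^j$ both exceeded $r$ in coordinate $k$, then ii) would give $r_k\ge(x_i+x_j)(r_k+1)>r_k$. So each pattern exceeds $r$ in exactly one coordinate, and these three coordinates are distinct. ∎

From now on, the patterns of a core are numbered as in iv), and we put

$$\rho_j:=a_{jj}-r_j\in\mathbb N=\{1,2,\dots\}.$$

## 4 A determinant bound for lattice octahedra

The map $a\mapsto 2a-r$ moves the centre of the polytope in Lemma 3 iii) to the origin. This leads to the following setting, which no longer involves any lengths. For $c\in\mathbb Z_+^3$, let

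$$Q(c):=\{y\in\mathbb R^3\mid |y_i|\le c_i,\ i=1,2,3\}.$$

**Definition 2.** Let $c\in\mathbb Z_+^3$ and $X:=c+2\mathbb Z^3$. Linearly independent vectors $y^1,y^2,y^3\in X$ are *admissible for $c$*, with *excesses* $\rho_1,\rho_2,\rho_3\in\mathbb N$, if the following holds:

- (A1) $y^j_j=c_j+2\rho_j$ for all $j$, and $|y^j_i|\le c_i$ for all $i\ne j$.
- (A2) The octahedron $O:=\operatorname{conv}\{\pm y^1,\pm y^2,\pm y^3\}$ contains no point of $X\cap Q(c)$.

We write $t:=\frac14|\det(y^1,y^2,y^3)|$.

Our aim is to bound $t$ in terms of the excesses alone. We need one result from the literature.

**Theorem 4** (Howe, see [Sca85, Theorem 1.3]). *If the vertices of a three-dimensional polytope are lattice points and the polytope contains no other lattice point, then its vertices lie on two consecutive parallel lattice planes.*

We also use the elementary planar counterpart. A lattice polygon whose only lattice points are its vertices is a triangle or a parallelogram, and two adjacent edges form a lattice basis.

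The first lemma reduces one excess to $1$.

**Lemma 5.** *Let $y^1,y^2,y^3$ be admissible with excesses $\rho_1,\rho_2,\rho_3$. Then there is a triple that is admissible, for a possibly different vector $c'$, with excesses $1,\rho_2,\rho_3$, and whose value $t'$ satisfies $t\le\rho_1t'$.*

*Proof.* Consider the points $y\in X\cap O$ with $|y_2|\le c_2$ and $|y_3|\le c_3$. The vector $y^1$ is one of them. Choose such a point $z$ with minimal $|z_1|$. By symmetry, we may assume $z_1\ge0$, and then $z_1\ge c_1+2$ by (A2). Write $z=\sum_j\lambda_jy^j$ with $\sum_j|\lambda_j|\le1$. By (A1),

$$c_1+2\le z_1\le|\lambda_1|(c_1+2\rho_1)+(1-|\lambda_1|)\,c_1=c_1+2|\lambda_1|\rho_1 ,$$

so that $|\lambda_1|\ge1/\rho_1$.

Put $c':=(z_1-2,c_2,c_3)^\top$. The triple $z,y^2,y^3$ is linearly independent and satisfies (A1) for $c'$ with excesses $1,\rho_2,\rho_3$. Its octahedron lies in $O$, so (A2) follows from the choice of $z$. Finally, $t'=|\lambda_1|\,t$. ∎

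The next lemma provides coordinates in which an admissible triple has a fixed sign pattern. Its proof enlarges a lattice-free body until every constraint is blocked by a lattice point, an idea that we take from Scarf [Sca85]. Let

$$s^1:=(1,-1,-1)^\top,\qquad s^2:=(-1,1,-1)^\top,\qquad s^3:=(-1,-1,1)^\top .$$

A vector *has the signs of* $s^j$ if its entries are nonzero and agree in sign with those of $s^j$.

**Lemma 6.** *Let $y^1,y^2,y^3$ be admissible for $c$. Then there are an integer matrix $V$ with $|\det V|=1$ and a vector $\omega\in\mathbb R^3$ with positive entries such that:*

i) *$X=\{Vn\mid n\in\mathbb Z^3,\ n_1,n_2,n_3\text{ odd}\}$.*

ii) *Row $j$ of $V$ has the signs of $s^j$ or of $-s^j$, and the absolute values of its entries sum to at least $c_j+2$.*

iii) *$|\omega^\top V^{-1}y|<\omega_1+\omega_2+\omega_3$ for all $y\in O$.*

*Proof.* Let $\|\cdot\|$ be the norm with unit ball $O$. Choose a point $z^0$ of minimal norm $\tau$ in the finite nonempty set $X\cap Q(c)$. By (A2), $\tau>1$. Let $\varphi$ be a linear functional with $\varphi(z^0)=\tau$ and $|\varphi(y)|\le\|y\|$ for all $y$. Put $K:=\{y\mid\|y\|<\tau\}$.

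Consider the vectors $\bar c\in X$ with $\bar c\ge c$ and $X\cap K\cap Q(\bar c)=\emptyset$. The vector $c$ is one of them. Since $y^j\in K$, all of them satisfy $\bar c_j<y^j_j$. So we can choose a componentwise maximal one. By maximality and symmetry, for each $j\in\{1,2,3\}$ there is a point $z^j\in X\cap K$ with

$$z^j_j=\bar c_j+2,\qquad |z^j_i|\le\bar c_i\quad(i\ne j).$$

Let $P:=\operatorname{conv}\{\pm z^0,\pm z^1,\pm z^2,\pm z^3\}$. The point $z^0$ is the unique maximizer of $\varphi$ on $P$. For $j\ge1$, the point $z^j$ is the unique maximizer of the $j$-th coordinate on $P$. Hence $P$ has eight vertices.

Let $y\in X\cap P$ be none of these vertices. Then $|y_j|<\bar c_j+2$ for all $j$, so $y\in Q(\bar c)$ by parity. Moreover, $\|y\|<\tau$: either $y$ is a convex combination that gives positive weight to one of $\pm z^1,\pm z^2,\pm z^3$, or it lies strictly between $z^0$ and $-z^0$. This contradicts the choice of $\bar c$. So $P$ contains no point of $X$ other than its vertices.

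By the planar fact, $P$ is three-dimensional. We apply Theorem 4 to the translated lattice $X$. Each of the two planes contains at most four vertices, hence exactly four, and these form a parallelogram. Since $P=-P$, each parallelogram is the negative, and thus a translate, of the other. Therefore $P$ is a parallelepiped whose edges form a basis of $2\mathbb Z^3$. In other words, $P=V[-1,1]^3$ for an integer matrix $V$ with $|\det V|=1$, and i) holds.

After changing the signs and the order of the columns of $V$, we may assume that $z^0=V(1,1,1)^\top$ and $z^j=\pm Vs^j$ for $j=1,2,3$. If a linear functional has a unique maximizer on $[-1,1]^3$, then its coefficients are nonzero and have the signs of that vertex. Applied to the $j$-th coordinate of $Vn$, this gives ii), with the sum $\bar c_j+2$. Applied to $\varphi(Vn)=:\omega^\top n$, it shows that $\omega$ is positive and $\omega_1+\omega_2+\omega_3=\tau$. Since $|\varphi|\le1<\tau$ on $O$, we obtain iii). ∎

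We can now prove the main result of this section.

**Proposition 7.** *Every admissible triple satisfies*

$$t\le\rho_1\cdot\frac{\rho_2\rho_3+\rho_2+\rho_3-1}{2}. \tag{3}$$

*In particular, $t\le\theta\,\rho_1\rho_2\rho_3$, where $\theta:=7/8$ if at least two excesses are greater than $1$, and $\theta:=1$ otherwise.*

*Proof.* By Lemma 5, it suffices to prove (3) for $\rho_1=1$. Take $V$ and $\omega$ from Lemma 6, and let $v_{ij}\ge1$ be the absolute value of the entry of $V$ in row $i$ and column $j$.

i) **The coordinates of $y^j$.** By Lemma 6 i), $y^j=\pm Vn^j$ for a vector $n^j$ with odd entries. By Lemma 6 iii), these entries do not all have the same sign. So we can choose the sign of $n^j$ such that it has the signs of some $s^i$. Then $|y^j_i|\ge c_i+2$ by Lemma 6 ii), and (A1) gives $i=j$. Hence

$$n^j_j=1+2k_{jj},\qquad n^j_i=-1-2k_{ji}\quad(i\ne j)$$

with integers $k_{ji}\ge0$. For $\{i,j,h\}=\{1,2,3\}$, we claim that

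$$v_{j1}k_{j1}+v_{j2}k_{j2}+v_{j3}k_{j3}\le\rho_j-1, \tag{4}$$

$$v_{ii}k_{ji}+v_{ij}k_{jj}<v_{ih}(1+k_{jh}), \tag{5}$$

$$\omega_ik_{ji}+\omega_hk_{jh}<\omega_j(1+k_{jj}). \tag{6}$$

Indeed, (4) follows from $c_j+2\rho_j=|y^j_j|=\sum_{\nu}v_{j\nu}(1+2k_{j\nu})$ and Lemma 6 ii). Up to sign, $y^j_i$ equals

$$-v_{ii}(1+2k_{ji})-v_{ij}(1+2k_{jj})+v_{ih}(1+2k_{jh}).$$

This number is at least $-c_i>-(v_{ii}+v_{ij}+v_{ih})$, which is (5). Finally, (6) is the inequality $\omega^\top n^j>-(\omega_1+\omega_2+\omega_3)$.

ii) **The determinant.** Since $\rho_1=1$, inequality (4) gives $n^1=s^1$. Abbreviate

$$e_2:=k_{22},\quad p_2:=k_{21},\quad q_2:=k_{23},\qquad e_3:=k_{33},\quad p_3:=k_{31},\quad q_3:=k_{32},$$

and put $g_j:=e_j+q_j$ for $j=2,3$. Adding $(1+2p_j)\,n^1$ to $n^j$ removes its first entry. We obtain $t=|T|$, where

$$T=(1+p_2+q_2)(1+p_3+q_3)-(e_2-p_2)(e_3-p_3).$$

Expanding gives

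$$T=(1+q_2)(1+q_3)-e_2e_3+p_2(1+g_3)+p_3(1+g_2).$$

With $i=1$, inequality (5) yields $v_{12}e_2<v_{13}(1+q_2)$ and $v_{13}e_3<v_{12}(1+q_3)$. Hence $e_2e_3<(1+q_2)(1+q_3)$, so $T>0$ and $t=T$.

By (6), we have $\omega_3q_2<\omega_2(1+e_2)$ and $\omega_2q_3<\omega_3(1+e_3)$. Hence $q_2q_3<(1+e_2)(1+e_3)$. By integrality, $q_2q_3-e_2e_3\le e_2+e_3$, and therefore

$$t\le1+(g_2+p_2)+(g_3+p_3)+p_2g_3+p_3g_2. \tag{7}$$

iii) **The quadratic terms.** Put $R_j:=\rho_j-1$. From (4), and from (5) with $h=1$, we get

$$R_2\ge g_2+v_{21}p_2,\qquad R_3\ge g_3+v_{31}p_3,\qquad g_3<v_{21}(1+p_3),\qquad g_2<v_{31}(1+p_2).$$

We show that $R_2R_3\ge2(p_2g_3+p_3g_2)$.

- **Case 1:** $v_{21}\ge2$ and $v_{31}\ge2$. Then $R_2R_3\ge(g_2+2p_2)(g_3+2p_3)\ge2p_2g_3+2p_3g_2$.
- **Case 2:** $v_{21}=v_{31}=1$. Then $g_2\le p_2$ and $g_3\le p_3$. Hence $R_2R_3-2(p_2g_3+p_3g_2)\ge(p_2-g_2)(p_3-g_3)\ge0$.
- **Case 3:** $v_{21}=1$ and $v_{31}\ge2$, or symmetrically. Then $g_3\le p_3$. Hence $R_2R_3\ge(g_2+p_2)\cdot2p_3\ge2p_3g_2+2p_2g_3$.

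Now (7) gives $t\le1+R_2+R_3+R_2R_3/2$, which is (3) for $\rho_1=1$.

It remains to prove the last assertion. The fraction in (3) is at most $\rho_2\rho_3$, since $(\rho_2-1)(\rho_3-1)\ge0$. If $\rho_2,\rho_3\ge2$, it is at most $\frac78\rho_2\rho_3$, since $(3\rho_2-4)(3\rho_3-4)\ge4$. As Definition 2 is symmetric in the three indices, this covers all cases. ∎

## 5 The maximum gap for three item lengths

We return to a core. Let $A=(a_{ij})$ be the matrix with columns $a^1,a^2,a^3$, and put

$$o_{ij}:=x_ja_{ij}\quad(j\ne i),\qquad o_i:=\sum_{j\ne i}o_{ij}.$$

The numbers $o_i$ measure how far $A$ is from being diagonal. Since $r_i=x_ia_{ii}+o_i$, we have

$$\xi_ia_{ii}=\rho_i+o_i. \tag{8}$$

**Lemma 8.** *Every core satisfies*

$$\xi_1\xi_2\xi_3\,\det A\ \ge\ \rho_1\rho_2\rho_3\Big(1+\sum_{i=1}^3\frac{o_i}{\rho_i}\Big).$$

*Proof.* In sums over $h$, let $i<j$ denote the other two indices. Since $A$ is nonnegative,

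$$\det A\ge a_{11}a_{22}a_{33}-\sum_ha_{hh}a_{ij}a_{ji}.$$

Lemma 3 ii) gives $\xi_i\xi_j<x_ix_j$, and thus $\xi_i\xi_ja_{ij}a_{ji}\le o_{ij}o_{ji}$. With (8), we obtain

$$\begin{aligned}\xi_1\xi_2\xi_3\det A&\ge\prod_{h}(\rho_h+o_h)-\sum_h(\rho_h+o_h)\,o_{ij}o_{ji}\\&=\rho_1\rho_2\rho_3+\sum_ho_h\rho_i\rho_j+\sum_h\rho_h\,(o_io_j-o_{ij}o_{ji})+\Big(o_1o_2o_3-\sum_ho_ho_{ij}o_{ji}\Big).\end{aligned}$$

The differences $o_io_j-o_{ij}o_{ji}$ are nonnegative. The last bracket equals $o_{12}o_{23}o_{31}+o_{13}o_{21}o_{32}\ge0$. ∎

Together with the previous section, this bounds $\gamma$ by the product of the numbers $\xi_j$.

**Proposition 9.** *With $\theta$ as in Proposition 7, every core satisfies*

$$\gamma\,\Big(1+\sum_{i=1}^3\frac{o_i}{\rho_i}\Big)\le\theta\,\xi_1\xi_2\xi_3. \tag{9}$$

*Proof.* Put $y^j:=2a^j-r$. The matrix with these columns is $A\,(2I-x\mathbf 1^\top)$, where $x=(x_1,x_2,x_3)^\top$ and $\mathbf 1=(1,1,1)^\top$. Hence

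$$\det(y^1,y^2,y^3)=4\,(2-x_1-x_2-x_3)\det A .$$

By Lemma 8, $\det A>0$. So the vectors $y^j$ are linearly independent, and $t=\gamma\det A$. By Lemma 3 iii) and iv), they are admissible for $c=r$ with excesses $\rho_1,\rho_2,\rho_3$. Proposition 7 gives $\gamma\det A\le\theta\rho_1\rho_2\rho_3$, and (9) follows from Lemma 8. ∎

Inequality (9) is tight for both instances of Section 2, and it leaves only a few cases to be examined.

**Theorem 10.** *Let $E$ be an instance with at most three item lengths.*

i) *For the skiving stock problem, $\Delta(E)\le161/156$.*

ii) *For the cutting stock problem, $\Delta(E)\le137/132$.*

*Both bounds are attained. If equality holds, then $m=3$, and every optimal basic solution of the continuous relaxation uses, up to the numbering of the items, exactly the patterns $(3,0,0)^\top$, $(0,4,0)^\top$ and $(0,0,12+\varepsilon)^\top$. Rounding it down leaves the quantities $(2,3,7+\varepsilon)^\top$.*

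*Proof.* The bounds are attained by Proposition 1. Let $\Delta(E)\ge1+\gamma_\varepsilon$. By Lemma 2, any optimal basic solution yields a core with $\gamma\ge\gamma_\varepsilon$ and $\Delta(E)\le1+\gamma$. We show that $\gamma=\gamma_\varepsilon$ and identify the core.

i) **Two excesses equal $1$.** By (2) and the inequality of the arithmetic and geometric means,

$$\xi_1\xi_2\xi_3\le\gamma\,\psi(\gamma),\qquad\text{where}\quad\psi(\gamma):=\frac{(1-\varepsilon\gamma)^3}{27\gamma}.$$

The function $\psi$ decreases on $(0,1)$ if $\varepsilon=1$, and on $(0,1/2)$ if $\varepsilon=-1$. By Lemma 3 ii), $\gamma$ lies in the respective interval. The value $\psi(\gamma_\varepsilon)$ is

$$\frac{151^3}{135\cdot156^2}<1.05\quad(\varepsilon=1),\qquad\frac{137^3}{135\cdot132^2}<1.10\quad(\varepsilon=-1).$$

So $\psi(\gamma)<8/7$, and (9) gives

$$1+\sum_{i=1}^3\frac{o_i}{\rho_i}<\frac87\,\theta .$$

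This rules out $\theta=7/8$. After renumbering items and patterns simultaneously, we have $\rho_1=\rho_2=1$ and $o_1,o_2<1/7$.

ii) **Two rows of $A$ have no off-diagonal entries.** By (9) and Lemma 3 ii), every $j$ satisfies

$$x_j^2>\xi_1\xi_2\xi_3\ge\gamma\geq\frac5{156}>\frac1{36}.$$

Thus $x_j>1/6$. A nonzero off-diagonal entry in row $i\in\{1,2\}$ would give $o_i>1/6$. Hence $o_1=o_2=0$.

By (8), $\xi_1=1/d_1$ and $\xi_2=1/d_2$ for the integers $d_1:=a_{11}\ge2$ and $d_2:=a_{22}\ge2$. We may assume $d_1\le d_2$. Put $N:=d_1d_2$. From (9) and (2), we obtain $N\gamma\le\xi_3=1-\varepsilon\gamma-1/d_1-1/d_2$, that is,

$$\gamma\le H(d_1,d_2):=\frac{N-d_1-d_2}{N\,(N+\varepsilon)}. \tag{10}$$

iii) **The possible values of $d_1$ and $d_2$.** Let $\sigma:=\sqrt N$. Since $d_1+d_2\ge2\sigma$,

$$H(d_1,d_2)\le\frac{\sigma-2}{\sigma(\sigma^2+\varepsilon)}.$$

For $\sigma\ge4$, the logarithmic derivative of the right-hand side is

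$$\frac{2}{\sigma(\sigma-2)}-\frac{2\sigma}{\sigma^2+\varepsilon}\le\frac1\sigma-\frac{2\sigma}{\sigma^2+1}<0 .$$

So $N\ge16$ implies $H\le1/(32+2\varepsilon)<\gamma_\varepsilon$. The values of $H$ for $N\le15$ are as follows.

| $(d_1,d_2)$ | (2,2) | (2,3) | (2,4) | (2,5) | (2,6) | (2,7) | (3,3) | (3,4) | (3,5) |
|---|---|---|---|---|---|---|---|---|---|
| $\varepsilon=1$ | 0 | 1/42 | 1/36 | 3/110 | 1/39 | 1/42 | 1/30 | 5/156 | 7/240 |
| $\varepsilon=-1$ | 0 | 1/30 | 1/28 | 1/30 | 1/33 | 5/182 | 1/24 | 5/132 | 1/30 |

Only $(3,3)$ and $(3,4)$ satisfy $H\ge\gamma_\varepsilon$.

iv) **The pair $(3,3)$ does not occur.** In this case,

$$a^1=(3,0,a_{31})^\top,\qquad a^2=(0,3,a_{32})^\top,\qquad a^3=(0,0,a_{33})^\top .$$

Moreover, $x_1=x_2=2/3$, and $x_3=2/3+\varepsilon\gamma>1/3$ because $\gamma\le1/24$.

If $a_{31},a_{32},a_{33}$ are pairwise incongruent modulo $3$, then $(a^1+a^2+a^3)/3$ is integral. Otherwise, $a_{3i}\equiv a_{3j}\pmod 3$ for some $i\in\{1,2\}$ and $j\ne i$, and then $(2a^i+a^j)/3$ is integral. Both possibilities contradict Lemma 3 i).

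Hence $(d_1,d_2)=(3,4)$, and (10) gives $\gamma=\gamma_\varepsilon$. This proves the two upper bounds.

v) **The extremal core.** By (2), $\xi_3=5/(12+\varepsilon)$, and so $\xi_1\xi_2\xi_3=\gamma$. Now (9) forces $o_3=0$, so that $A$ is diagonal. By (8), $\rho_3/a_{33}=5/(12+\varepsilon)$. Thus, for some $k\in\mathbb N$,

$$a_{33}=(12+\varepsilon)k,\qquad r=\big(2,\,3,\,(7+\varepsilon)k\big)^\top .$$

Suppose that $k\ge2$, and consider $a:=(2,\,1,\,k+\varepsilon\lfloor k/2\rfloor)^\top$. We have $0\le a\le r$, so its coefficients with respect to $a^1,a^2,a^3$ satisfy $0\le\alpha_j\le x_j$. Furthermore,

$$\varepsilon(\alpha_1+\alpha_2+\alpha_3-1)=\frac{\lfloor k/2\rfloor-k/12}{(12+\varepsilon)\,k}\in[0,\gamma_\varepsilon].$$

This contradicts Lemma 3 i). Hence $k=1$, as asserted. ∎

**Corollary 11.** *Every skiving stock instance with at most three item lengths has a gap smaller than $22/21$. The least number of item lengths for which the gap can exceed $161/156$ is four.*

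*Proof.* The first statement follows from $161/156<22/21$. For the second, scale $L$ to $1$ and take the instance with lengths $(1/2,1/3,1/7)$ and availabilities $(1,2,6)$. Add one item of length $1/84$. By [MS15, Theorem 16 and proof of Corollary 18], the resulting gap is $1+1/42+1/84=29/28$, which exceeds $161/156$. ∎

## 6 Conclusion and outlook

For three item lengths, the upper bound $2$ of [MS15] can be lowered to $161/156$ and no further. For the cutting stock problem with three item lengths, the corresponding constant is $137/132$. Although the proof assumes nothing about the lengths, both maxima are attained in the divisible case. Lemma 8 explains this: off-diagonal entries in the pattern matrix of a core only tighten the estimate (9).

Our results say nothing about upper bounds for $m\ge4$. The determinant estimate rests on Howe's theorem, which is specific to dimension three, and with four or more patterns a residual instance may involve more than two products or rolls. The next questions are the maximum gap for $m=4$, and whether $22/21$ is the supremum over all divisible skiving stock instances. Corollary 11 confirms the bound $22/21$ for $m\le3$ only.
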